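\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{times}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LC}{\mathcal{LC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Log-convex jumps and the volatility smile]{Infinitely divisible laws with log-convex jumps: sharp price bounds and the shape of the volatility smile}
\author{Claude}
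\date{Autonomous unpublished manuscript}

\begin{abstract}
We study call prices when the risk-neutral log-return is infinitely divisible and its L\'evy measure, on each half-line, either vanishes or has a log-convex density. We compare such a law with a two-parameter family formed by normal laws and by gamma laws with a Poisson shape parameter. At each strike interior to the range of the stock price, exactly one member of the family has the same call and digital prices, and we prove that its call prices are lower bounds at all strikes. For pure jump laws, this property, required at all maturities and under all exponential temperings, characterizes log-convexity. We deduce that, when jumps of both signs are present, the implied volatility strictly decreases to a unique minimum and then strictly increases. This determines the shape of the smile, at every maturity, for stock models driven by linear combinations of bilateral gamma processes, for the variance gamma, normal inverse Gaussian and Kou models, and for the Heston model with any correlation in $(-1,1)$.
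\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Bilateral gamma (BG) processes were proposed as models for stock returns by K\"uchler and Tappe \cite{KT08,KT09}. Recently, Barman and Vellaisamy \cite{BV26} studied linear combinations of independent BG random variables (r.v.s), represented them as BG r.v.s with random shape parameters, and considered the pricing of call options in the associated exponential L\'evy model. Since this model has arbitrarily many parameters, it is natural to ask which option prices it can produce. Prices are quoted through the implied volatility, so the question concerns the shape of the volatility smile. In particular, can a smile with several local minima be obtained by adding enough BG components?

Much is known about smiles in asymptotic regimes, for instance at extreme strikes (see Lee \cite{Lee04}). Less is known about the whole curve at a fixed maturity. Renault and Touzi \cite{RT96} proved that the smile is symmetric and U-shaped when the volatility is independent of the Brownian motion driving the stock. Their argument depends on this independence. Glasserman and Pirjol \cite{GP23} bounded the number of level crossings of the smile in terms of the number of crossings of the risk-neutral density with a lognormal density. They applied the bound to Gaussian mixtures, and showed that a unimodal density can have an oscillating smile. Keller-Ressel \cite{KR22} obtained W-shaped smiles from a mixture of two variance gamma (VG) laws. We know of no earlier proof that the smile is U-shaped for all parameters and maturities in the BG model, or in the correlated model of Heston \cite{He93}.

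Here we answer the question for all risk-neutral infinitely divisible laws whose L\'evy measure, on each half-line, vanishes or has a log-convex density. If there are jumps of both signs, the smile is strictly U-shaped, and if there are jumps of one sign only, it is monotone (Theorem \ref{shape}). Thus no number of BG components produces a W-shape. The class also contains the log-returns of the Heston model and of models with Gaussian volatility.

The shape theorem follows from an extremal property (Theorem \ref{main}). Consider the normal laws together with the shifted, possibly reflected, gamma laws whose shape parameter is a Poisson r.v. Match one of them to a law in the class, using the call price and the digital price at one interior strike. Then its call prices are lower bounds at every strike. Matching two call prices instead gives an upper bound between the two strikes and a lower bound outside them (Theorem \ref{two}). These bounds are attained within the class. Moreover, log-convexity is necessary if the extremal property is to hold for a pure jump process at all maturities and under all exponential temperings (Theorem \ref{conv}).

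The method is to show that call prices are convex with respect to a two-parameter family of curves, in the sense of Beckenbach \cite{Be37}. We express this by a nonlinear differential inequality, and prove by a maximum principle that the inequality survives the addition of jumps. Maximum principles were used by Ekstr\"om and Tysk \cite{ET07} to study ordinary convexity of prices in jump models. The main issue here is the choice of the family, which has to satisfy the two positivity properties in Lemma \ref{key}.

Section \ref{pre} fixes the notation and lists the classical results that we use. The extremal family is analysed in Section \ref{fam}. Section \ref{comp} contains the price bounds and the characterization of log-convexity. In Section \ref{smile}, we derive the shape of the smile and treat the stock models.

\section{Preliminary results}\label{pre}

\subsection{Call prices and implied volatility}
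We call an r.v. $X$ \emph{risk-neutral} if $\E e^X=1$. It represents the logarithm of the ratio of the stock price at maturity to the forward price. The call and put prices at log-strike $x$ are
\[
C_X(x)=\E(e^X-e^x)^+,\qquad P_X(x)=\E(e^x-e^X)^+=C_X(x)-1+e^x,
\]
and the digital price is $\PP(X>x)$. Define the open interval
\[
\I_X=\{x:\PP(X<x)>0\text{ and }\PP(X>x)>0\}.
\]
The (total) \emph{implied volatility} $\sigma_X(x)$ is the unique $\sigma\ge0$ for which the law $\mathcal N(-\sigma^2/2,\sigma^2)$ has call price $C_X(x)$ at $x$. The function $\sigma_X$ is continuous, and is positive exactly on $\I_X$.

It is convenient to use a symmetric normalization. Let
\begin{gather}
\mu_X(dy)=e^{y/2}\,\PP(X\in dy),\qquad m_X(z)=\int e^{zy}\mu_X(dy),\nonumber\\
U_X(x)=e^{-x/2}\big(C_X(x)-1\big)=-\int e^{-|x-y|/2}\mu_X(dy).\label{U}
\end{gather}
The \emph{transform} of a measure or function is its integral against $e^{zy}$, with $z$ imaginary. The derivative $D$ multiplies transforms by $-z$. The transform of $U_X$ is $m_X(z)/(z^2-\frac14)$, and $(D^2-\frac14)U_X=\mu_X$. Also, $\mu_{X+Y}=\mu_X*\mu_Y$ for independent $X$ and $Y$. We have
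\begin{equation}\label{intr}
U_X(x)\ge U_0(x):=-e^{-|x|/2},\quad\text{with strict inequality if and only if }x\in\I_X.
\end{equation}
The right derivative of $U_X$ is
\begin{equation}\label{Up}
U_X'(x)=\frac12\int_{(-\infty,x]}e^{-|x-y|/2}\mu_X(dy)-\frac12\int_{(x,\infty)}e^{-|x-y|/2}\mu_X(dy).
\end{equation}
So, for $x\in\I_X$, the pair $(U_X(x),U_X'(x))$ lies in the open triangle
\[
\mathcal T_x=\{(u,w):U_0(x)<u<-2|w|\}.
\]
Since $C_X'(x)=-e^x\PP(X>x)$, prescribing this pair is the same as prescribing the call and digital prices at $x$.

The reflection of $\mu_X$ about the origin equals $\mu_{X^*}$ for a risk-neutral r.v. $X^*$, the \emph{dual} of $X$ (see \cite{CL09}). Note that $U_{X^*}(x)=U_X(-x)$ and $\sigma_{X^*}(x)=\sigma_X(-x)$.

\subsection{Laws with log-convex jumps}
Let $X$ be risk-neutral and infinitely divisible, with Gaussian variance $\sigma_0^2$ and L\'evy measure $\nu$. Then $\int_1^\infty e^y\nu(dy)<\infty$ and (see \cite[Theorem 25.17]{Sa99})
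\begin{equation}\label{LK}
\log\E e^{sX}=\frac{\sigma_0^2}{2}s(s-1)+\int\big(e^{sy}-1-s(e^y-1)\big)\nu(dy),\qquad 0\le\operatorname{Re}s\le1.
\end{equation}

\begin{defn}
A L\'evy measure is \emph{log-convex} if its restriction to each of $(-\infty,0)$ and $(0,\infty)$ either vanishes or has a positive log-convex density. We write $X\in\LC$ if $X$ is risk-neutral and infinitely divisible with a log-convex L\'evy measure. Any $\sigma_0\ge0$ is allowed.
\end{defn}

Recall that sums, products and mixtures of log-convex functions are log-convex. Put $\ell(dy)=e^{y/2}\nu(dy)$, and use the letter $\ell$ also for its density when there is one. Define
\[
\tau(y)=\int_{\{u:\,u/y>1\}}2\sinh\frac{|u-y|}{2}\,\ell(du),\qquad M(dy)=\frac{\sigma_0^2}{2}\delta_0(dy)+\tau(y)\,dy.
\]
Taking $s=z+\frac12$ in \eqref{LK} and using Fubini's theorem, we see that $M$ is finite and
\begin{align}
\log m_X(z)&=\frac{\sigma_0^2}{2}\Big(z^2-\frac14\Big)+\int\Big(e^{zu}-\cosh\frac u2-2z\sinh\frac u2\Big)\ell(du)\label{LK1}\\
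&=\Big(z^2-\frac14\Big)\int e^{zy}M(dy).\label{LK2}
\end{align}
Passing to the dual reflects $\ell$, and so preserves $\LC$. On $\R\setminus\{0\}$, we have $(D^2-\frac14)M=\ell$.

Let $(X_t)$ be the L\'evy process with $X_1\overset{d}{=}X$. Comparing transforms gives $U_{X_t}-U_{X_s}=\int_s^tM*\mu_{X_r}\,dr$. The integrand is a continuous $L^1(\R)$-valued function of $r>0$, and of $r\ge0$ if $\sigma_0=0$. Hence
\begin{equation}\label{time}
\frac{d}{dt}U_{X_t}=M*\mu_{X_t}\quad\text{in }L^1(\R)
\end{equation}
for $t>0$, and also for $t=0$ if $\sigma_0=0$.

\subsection{Some classical results}
We use the following facts.
\begin{enumerate}
\item[(F1)] (Descartes' rule, \cite[Part V, Chapter 1]{PS76}.) The number of positive zeros of a nonzero real entire power series, counted with multiplicity, is at most the number of sign changes of its coefficients.
\item[(F2)] (Hadamard--Caccioppoli theorem, \cite[Chapter 3]{AP93}.) A proper local diffeomorphism between nonempty convex open subsets of $\R^2$ is a diffeomorphism.
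\item[(F3)] (Pr\'ekopa \cite{Pr73}.) If $f\ge0$ is log-concave, then so are $\int_x^\infty f$ and $\int_{-\infty}^xf$, when finite.
\item[(F4)] (Watson \cite[Sections 7.23, 15.25 and 15.41]{Wa44}.) Let $I_1$ be the modified Bessel function. There are positive numbers $t_k$ with $\sum t_k^{-1}<\infty$ such that
\[
B(t):=\sum_{j\ge0}\frac{t^{j+1}}{j!\,(j+1)!}=\sqrt t\,I_1(2\sqrt t)=t\prod_{k\ge1}\Big(1+\frac t{t_k}\Big).
\]
Also, $I_1(s)=e^s(2\pi s)^{-1/2}A(1/s)$ for $s>0$, where $A\in C^\infty[0,\infty)$ and $A(0)=1$. The smoothness at $0$ holds because the asymptotic expansion of $I_1$ is valid in a sector, and so may be differentiated termwise.
\end{enumerate}

\section{Gamma random variables with Poisson shape}\label{fam}

\subsection{Notations}
Let $\Theta=(0,\infty)\times(-2,2)$ and $\theta=(v,\beta)\in\Theta$. If $\beta=0$, let $Z_\theta\sim\mathcal N(-v,2v)$. If $\beta\ne0$, let
\begin{equation}\label{Z}
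Z_\theta=-\frac v\beta+\frac{2\beta}{2+\beta}\sum_{i=1}^NE_i,\qquad N\sim\text{Poisson}\Big(\frac{v(2-\beta)}{2\beta^2}\Big),
\end{equation}
where the $E_i$ are standard exponential r.v.s, and all the r.v.s are independent. The sum is a gamma r.v. with random shape $N$. We write $C_\theta,P_\theta,\mu_\theta,m_\theta,\I_\theta$ for the objects attached to $Z_\theta$, and $H_\theta=U_{Z_\theta}$. A direct computation gives
\begin{equation}\label{mth}
m_\theta(z)=\exp\Big(v\,\frac{z^2-1/4}{1-\beta z}\Big),\qquad \I_\theta=\{x:v+\beta x>0\}.
\end{equation}
Thus $Z_\theta\in\LC$, the dual of $Z_{(v,\beta)}$ is $Z_{(v,-\beta)}$, and $H_\theta(x)$ is jointly continuous on $\Theta\times\R$. Let $\Omega=\{(\theta,x):x\in\I_\theta\}$. Finally, let $g_\theta$ be the density of the convolution of $\mu_\theta$ with the law of $\beta(E_1+E_2)$. Its transform is $m_\theta(z)(1-\beta z)^{-2}$, so that
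\begin{equation}\label{mug}
\mu_\theta=(1+\beta D)^2g_\theta
\end{equation}
in the sense of distributions.

\subsection{Smoothness and positivity}

\begin{lem}\label{smooth}
The functions $g_\theta(x)$ and $H_\theta(x)$ are $C^\infty$ on $\Omega$, and there
\begin{equation}\label{grad}
g_\theta>0,\qquad \partial_vH_\theta=g_\theta+\beta g_\theta',\qquad \partial_\beta H_\theta=-v\,g_\theta'.
\end{equation}
\end{lem}

\begin{proof}
Let $\beta\ne0$, $\gamma=1-\beta^2/4$, $\alpha=v\gamma/\beta^2$ and $\xi=(v+\beta x)/\beta^2$. By \eqref{mth},
\[
m_\theta(z)=e^{-v/\beta^2}e^{-zv/\beta}\sum_{j\ge0}\frac{\alpha^j}{j!}(1-\beta z)^{-j}.
\]
Dividing by $(1-\beta z)^2$ and inverting termwise, we get
\begin{equation}\label{gB}
g_\theta(x)=\frac{e^{-v/\beta^2}}{|\beta|\alpha}\,e^{-\xi}B(\alpha\xi)\one_{\{\xi>0\}}.
\end{equation}
With $R=\sqrt{v\gamma(v+\beta x)}$ and (F4), this becomes, for $x\in\I_\theta$,
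\[
g_\theta(x)=\frac{\sqrt R}{v\gamma\sqrt{4\pi}}\,A\Big(\frac{\beta^2}{2R}\Big)\exp\Big(-\frac{x^2+v(v+\beta x)}{2R+2v+\beta x}\Big).
\]
The last formula is also correct for $\beta=0$, where it reads $(4\pi v)^{-1/2}e^{-(x^2+v^2)/(4v)}$. So $g$ is positive and smooth on $\Omega$.

The derivatives of $m_\theta(z)/(z^2-\frac14)$ in $v$ and $\beta$ are $m_\theta(z)/(1-\beta z)$ and $vz\,m_\theta(z)/(1-\beta z)^2$. This proves the two identities in \eqref{grad} in the sense of distributions. As $H$ is continuous, it follows that $H_{(v,\beta)}(x)=H_{(v,0)}(x)-v\int_0^\beta g'_{(v,b)}(x)\,db$ on $\Omega$. The segment of integration lies in $\Omega$, and $H_{(v,0)}(x)$ is smooth. Hence $H$ is smooth on $\Omega$.
\end{proof}

The next lemma is the reason for choosing this family.

\begin{lem}\label{key}
Let $(\theta,x)\in\Omega$, $g=g_\theta$ and $r=g'/g$. Then $r'<0$ on $\I_\theta$, and there is a unique operator $L=D^2+pD+q$ with constant coefficients such that $Lg(x)=Lg'(x)=0$. Moreover,
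\begin{itemize}
\item[(i)] $p^2<4q$;
\item[(ii)] the distribution $Lg$ is a finite nonnegative measure on $\R$.
\end{itemize}
\end{lem}

\begin{proof}
If $\beta=0$, then $r'=-1/(2v)$ and $r''=0$. If $\beta\ne0$, then \eqref{gB} and (F4) give
\[
r'=-S_2,\qquad r''=2S_3,\qquad S_j(y)=\sum_{k\ge0}(y-y_k)^{-j},
\]
for an infinite sequence of real numbers $y_k\notin\I_\theta$. So $r'<0$ in both cases. The two conditions on $L$ are
\[
r'+r^2+pr+q=0\quad\text{and}\quad r''+(2r+p)r'=0\quad\text{at }x.
\]
They determine $p$ and $q$, and give $q-p^2/4=-r'-(r''/2r')^2$ at $x$. This is positive if $\beta=0$. Otherwise it equals $S_2-S_3^2/S_2^2$, which is positive because $|S_3|\le S_2\max_k|x-y_k|^{-1}<S_2^{3/2}$. This proves (i).

If $\beta=0$, then $Lg(y)=(y-x)^2g(y)/(4v^2)$, and (ii) holds. Let $\beta\ne0$, and use the variable $t=\alpha\xi$. By \eqref{gB}, there are constants $\tilde p,\tilde q$ such that $Lg$ is a positive multiple of $e^{-\xi}$ times
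\[
(\partial_t^2+\tilde p\,\partial_t+\tilde q)\big(B(t)\one_{\{t>0\}}\big)=\delta_0+\one_{\{t>0\}}\sum_{j\ge0}\frac{Q(j)}{j!\,(j+1)!}\,t^j,
\]
where $Q(j)=1+\tilde p(j+1)+\tilde q\,j(j+1)$. The series has a zero of order at least two at the point $t>0$ corresponding to $x$. Since $\deg Q\le2$, its coefficients change sign at most twice. By (F1), they change sign exactly twice, the zero is exactly double, and there is no other positive zero. In particular, both roots of $Q$ are positive. As $Q(-1)=1$, we get $Q(0)>0$. Hence the series is nonnegative for $t\ge0$. It grows like $e^{O(\sqrt t)}$, so the measure $Lg$ is finite.
\end{proof}

\begin{rem}
Part (i) is an instance of the higher order Tur\'an inequality for the Laguerre--P\'olya class, see \cite{Di98}.
\end{rem}

\begin{lem}\label{logcc}
The functions $C_\theta$ and $P_\theta$ are log-concave on $\I_\theta$.
\end{lem}

\begin{proof}
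We first show that $\PP(Z_\theta>y)$ and $\PP(Z_\theta\le y)$ are log-concave on $\I_\theta$. For $\beta=0$, this follows from (F3). For $\beta\ne0$, by \eqref{Z}, each has the form $e^{-u}F(u)$ with $F(u)=\sum_ja_ju^j/j!$. Here $u>0$ is an affine function of $y$, and $a_j$ is either $\PP(N\le j)$ or $\PP(N>j)$. Both sequences are log-concave, since the Poisson law is. Now $F'(u)/F(u)$ is the mean of the nonincreasing sequence $a_{j+1}/a_j$ under weights proportional to $a_ju^j/j!$. These weights increase stochastically with $u$, so $F'/F$ is nonincreasing.

Finally, for $x\in\I_\theta$,
\[
C_\theta(x)=\int_x^\infty e^y\PP(Z_\theta>y)\one_{\I_\theta}(y)\,dy,\qquad P_\theta(x)=\int_{-\infty}^xe^y\PP(Z_\theta\le y)\one_{\I_\theta}(y)\,dy,
\]
and (F3) applies.
\end{proof}

\subsection{Calibration}

\begin{pro}\label{calib}
For each $x\in\R$, the map $\theta\mapsto(H_\theta(x),H_\theta'(x))$ is a diffeomorphism from $\Theta_x=\{\theta\in\Theta:v+\beta x>0\}$ onto $\mathcal T_x$. Its inverse $\vartheta(x,u,w)$ is smooth in all three variables.
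\end{pro}

\begin{proof}
Both sets are convex and open. By \eqref{grad} and Lemma \ref{key}, the Jacobian is $v(g_\theta'^2-g_\theta g_\theta'')(x)>0$. By (F2) and the implicit function theorem, it remains to show that the map is proper. A sequence which leaves every compact subset of $\Theta_x$ has a subsequence of one of the following types.

(a) $v\to\infty$. Then $|H_\theta(x)|\le m_\theta(0)=e^{-v/4}\to0$.

(b) $\theta$ tends to a point of $\Theta\setminus\Theta_x$. Then $H_\theta(x)\to U_0(x)$, by continuity and \eqref{intr}.

(c) $v\to v_0<\infty$, and either $v_0=0$ or $\beta\to\pm2$. By \eqref{mth}, $\mu_\theta$ converges weakly to $e^{-|y_0|/2}\delta_{y_0}$, where $y_0=\mp v_0/2$. If $x=y_0$, then $H_\theta(x)\to U_0(x)$. If $x\ne y_0$, then \eqref{U} and \eqref{Up} give $H_\theta(x)+2|H_\theta'(x)|\to0$.

In every case the images approach the boundary of $\mathcal T_x$, as required.
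\end{proof}

We shall use the following observation twice. For $\dot\theta\in\R^2$, the function $\eta(y)=\nabla_\theta H_\theta(y)\cdot\dot\theta$ is a linear combination of $g=g_\theta$ and $g'$ on $\I_\theta$. So, for $x,y\in\I_\theta$,
\begin{equation}\label{eta}
\eta(x)=0\quad\Longrightarrow\quad\eta(y)=\eta'(x)\,\frac{g(y)}{g(x)}\,\frac{r(y)-r(x)}{r'(x)},
\end{equation}
and the right side has the sign of $\eta'(x)(y-x)$.

\begin{lem}\label{pencil}
Fix $x\ne y$ and $u\in(U_0(x),0)$, and let $\varphi(w)=H_{\vartheta(x,u,w)}(y)$ for $|w|<-u/2$. Then $(y-x)\varphi$ is nondecreasing, and its derivative is positive wherever $\varphi>U_0(y)$. Consequently, if $H_\theta$ and $H_{\theta'}$ agree at two points of $\I_\theta$, then $\theta=\theta'$.
\end{lem}

\begin{proof}
For $\dot\theta=\partial_w\vartheta$, we have $\eta(x)=0$ and $\eta'(x)=1$. So \eqref{intr} and \eqref{eta} give the assertion on the derivative. Monotonicity follows, since $\varphi$ is continuous and $\varphi\ge U_0(y)$. Thus $\varphi$ takes each value greater than $U_0(y)$ at most once, which gives the last assertion.
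\end{proof}

\section{Comparison of call prices}\label{comp}

For a risk-neutral $X$ and $x\in\I_X$, define
\[
\theta_X(x)=\vartheta\big(x,U_X(x),U_X'(x)\big).
\]
By \eqref{intr} and Proposition \ref{calib}, this is the only $\theta\in\Theta$ such that
\begin{equation}\label{match}
C_\theta(x)=C_X(x)\quad\text{and}\quad\PP(Z_\theta>x)=\PP(X>x).
\end{equation}
We say that $X$ has the \emph{support property} if $U_X\ge H_{\theta_X(x)}$ on $\R$ for every $x\in\I_X$. Our aim is to prove it for $X\in\LC$.

\subsection{A differential inequality}
Let $J(x,u,w)=H''_{\vartheta(x,u,w)}(x)$. This function is smooth, and
\begin{equation}\label{ode}
H_\theta''(x)=J\big(x,H_\theta(x),H_\theta'(x)\big)\quad\text{on }\Omega.
\end{equation}
Call a risk-neutral $X$ \emph{regular} if $\mu_X$ has a bounded, continuous and positive density. Then $\I_X=\R$, the functions $U_X,U_X',U_X''$ are bounded and continuous, and $\theta_X$ is $C^1$. For regular $X$, put
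\[
\Delta_X(x)=U_X''(x)-J\big(x,U_X(x),U_X'(x)\big).
\]
Since the extremal family is closed under duality, $\Delta_{X^*}(x)=\Delta_X(-x)$.

\begin{lem}\label{local}
Let $X$ be regular and $x\in\R$.
\begin{itemize}
\item[(i)] If $(\log C_X)''(x)>0$ or $(\log P_X)''(x)>0$, then $\Delta_X(x)>0$.
\item[(ii)] If $\Delta_X>0$ on $(-\infty,x)$, then $U_X>H_{\theta_X(x)}$ on $(-\infty,x)$. The same holds with $(x,\infty)$ in place of $(-\infty,x)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\theta=\theta_X(x)$. The function $C_X-C_\theta=P_X-P_\theta$ and its first derivative vanish at $x$, and its second derivative there is $e^{x/2}\Delta_X(x)$. Now use Lemma \ref{logcc}.

(ii) Fix $y<x$, and let $\varphi(s)=H_{\theta_X(s)}(y)$ for $y\le s\le x$. Differentiate the identities $H_{\theta_X(s)}(s)=U_X(s)$ and $H'_{\theta_X(s)}(s)=U_X'(s)$ in $s$. For $\theta=\theta_X(s)$ and $\dot\theta=\theta_X'(s)$, we obtain $\eta(s)=0$ and $\eta'(s)=\Delta_X(s)$. By \eqref{eta}, $\varphi'(s)<0$ whenever $y<s<x$ and $\varphi(s)>U_0(y)$. Since $\varphi$ is continuous and $\varphi(y)=U_X(y)>U_0(y)$, we get $\varphi(x)<U_X(y)$. The other half-line follows by duality.
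\end{proof}

The next result is the main step. Call a function $\ell$ on $[0,\infty)$ \emph{admissible} if it is positive, log-convex and $C^2$, and if $\ell,\ell',\ell''$ are $O(e^{-ay})$ for some $a>\frac12$.

\begin{pro}\label{prop}
Let $\ell$ be admissible, and let $(Y_t)$ be the risk-neutral L\'evy process with no Gaussian part and L\'evy density $e^{-y/2}\ell(y)\one_{\{y>0\}}$. Let $X$ be regular and independent of $(Y_t)$. Suppose that $\Delta_X>0$ on $\R$, and that there is $x_-$ such that $\Delta_{X+Y_t}(x)>0$ for all $x\le x_-$ and $0\le t\le1$. Then $\Delta_{X+Y_1}>0$ on $\R$.
\end{pro}

\begin{proof}
Extend $\ell$ by zero to $(-\infty,0)$. Put $b=\int2\sinh(y/2)\ell(y)\,dy$ and $\kappa=\int\cosh(y/2)\ell(y)\,dy$. Each $X+Y_t$ is regular, and by \eqref{LK1},
\[
V_t(x):=U_{X+Y_t}(x-bt)=e^{-\kappa t}\sum_{j\ge0}\frac{t^j}{j!}(\ell^{*j}*U_X)(x).
\]
So $\partial_tV_t=\ell*V_t-\kappa V_t$, and the same equation holds for $V_t'$ and $V_t''$. The function
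\[
F(t,x):=\Delta_{X+Y_t}(x-bt)=V_t''(x)-J\big(x-bt,V_t(x),V_t'(x)\big)
\]
is continuous on $[0,1]\times\R$ and $C^1$ in $t$. It is positive if $t=0$ or $x\le x_-$.

Suppose that the closed set $\{F\le0\}$ is not empty. Choose a point $(t_1,x_1)$ in it, first with $x_1$ minimal and then with $t_1$ minimal. Then $t_1>0$ and
\begin{equation}\label{first}
F(t_1,x_1)=0,\qquad\partial_tF(t_1,x_1)\le0,\qquad F(t_1,x)>0\ \text{ for }x<x_1.
\end{equation}
Write
\[
x_0=x_1-bt_1,\quad U=U_{X+Y_{t_1}},\quad\theta=(v,\beta)=\theta_{X+Y_{t_1}}(x_0),\quad H=H_\theta,\quad g=g_\theta,\quad d=U-H.
\]
Then $d(x_0)=d'(x_0)=d''(x_0)=0$. By Lemma \ref{local}(ii), $d>0$ on $(-\infty,x_0)$.

Let $L=D^2-J_wD-J_u$, with the partial derivatives of $J$ evaluated at $(x_0,H(x_0),H'(x_0))$. Differentiating \eqref{ode} in $\theta$ and using \eqref{grad}, we get $Lg(x_0)=Lg'(x_0)=0$. So $L$ is the operator $D^2+pD+q$ of Lemma \ref{key}. Differentiating \eqref{ode} in $x$ gives $LH'(x_0)=J_x$. Since $Ld(x_0)=0$, we obtain
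\begin{align}
\partial_tF(t_1,x_1)&=L(\ell*U-\kappa U)(x_0)+bJ_x\nonumber\\
&=L(\ell*d)(x_0)+L(\ell*H-\kappa H+bH')(x_0).\label{split}
\end{align}

Consider the first term of \eqref{split}. We differentiate $(\ell*d)(x)=\int_{-\infty}^x\ell(x-u)d(u)\,du$ twice. The boundary terms vanish at $x_0$, because $d(x_0)=d'(x_0)=0$. Hence
\[
L(\ell*d)(x_0)=\int_0^\infty(\ell''+p\ell'+q\ell)(y)\,d(x_0-y)\,dy.
\]
By log-convexity and Lemma \ref{key}(i),
\[
\ell''+p\ell'+q\ell\ge\ell\big((\ell'/\ell)^2+p\,\ell'/\ell+q\big)>0.
\]
So the first term is strictly positive.

Consider the second term. By \eqref{LK1} and \eqref{LK2}, the function $\ell*H-\kappa H+bH'$ has the same transform as $\tau*\mu_\theta$, where $\tau$ belongs to $Y_1$. With \eqref{mug}, this gives the identity of distributions
\[
L(\ell*H-\kappa H+bH')=\big((1+\beta D)^2\tau\big)*Lg.
\]
The function $\tau$ vanishes on $(-\infty,0)$. On $(0,\infty)$, it equals $\int_0^\infty2\sinh(u/2)\ell(y+u)\,du$, so it is log-convex and extends to a $C^2$ function on $[0,\infty)$. Therefore $(1+\beta D)^2\tau=\omega+c_0\delta_0+c_1\delta_0'$, where $c_0,c_1$ are constants, $\omega=0$ on $(-\infty,0)$, and
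\[
\omega=\tau+2\beta\tau'+\beta^2\tau''\ge(\tau+\beta\tau')^2/\tau\ge0\quad\text{on }(0,\infty).
\]
The function $\omega$ is bounded and is continuous away from $0$. The finite measure $Lg$ has a smooth density near $x_0$. So $\omega*Lg$ is continuous near $x_0$, and the second term of \eqref{split} equals
\[
(\omega*Lg)(x_0)+c_0Lg(x_0)+c_1Lg'(x_0)=(\omega*Lg)(x_0).
\]
This is nonnegative by Lemma \ref{key}(ii). Thus $\partial_tF(t_1,x_1)>0$, which contradicts \eqref{first}.
\end{proof}

\subsection{Sharp bounds}

\begin{thm}\label{main}
Let $X\in\LC$ and $x\in\I_X$. Let $\theta$ be the unique element of $\Theta$ satisfying \eqref{match}. Then
\[
C_X(y)\ge C_\theta(y)\quad\text{for all }y\in\R.
\]
Equivalently, $\E\Phi(e^X)\ge\E\Phi(e^{Z_\theta})$ for every convex $\Phi:(0,\infty)\to\R$.
\end{thm}

\begin{proof}
The equivalence is the usual description of the convex order for r.v.s with equal means. We prove that $X$ has the support property in three steps.

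\emph{Step 1.} Suppose that $X$ and $X_j$ are risk-neutral, that each $X_j$ has the support property, and that $\mu_{X_j}\to\mu_X$ weakly. We claim that $X$ has it too. By \eqref{U}, $U_{X_j}\to U_X$ pointwise. If $x\in\I_X$ is not an atom of $X$, then $x\in\I_{X_j}$ for large $j$, and \eqref{Up} gives $\theta_{X_j}(x)\to\theta_X(x)$. So $U_X\ge H_{\theta_X(x)}$. This extends to atoms, because $\theta_X$ is right-continuous.

\emph{Step 2.} Suppose that $\sigma_0=0$ and that the functions $\ell_\pm(y)=\ell(\pm y)$, $y>0$, extend to admissible functions, with a common exponent $a$. Then $X\overset{d}{=}Y_1^++Y_1^-$, where $(Y_t^+)$ and $(Y_t^-)$ are independent risk-neutral L\'evy processes carrying the positive and the negative jumps.

We add a small independent r.v. $G$ to control the tails. Fix $\frac12<a_1<a_2<a_0<a$. For $0<\eps<\min(\frac12,\frac1{a_0})$, let $a_3=1/\eps$ and $(\eps_1,\eps_2,\eps_3)=(\eps,\eps,1-2\eps)$, and define $G$ by
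\[
\mu_G(dy)=\sum_{i=1}^3\eps_i\,\frac{a_i^2-1/4}{2a_i}\,e^{-a_i|y|}\,dy.
\]
This r.v. is risk-neutral and regular. The function $\sum_i\eps_ie^{-a_i|x|}/(2a_i)$ equals $e^{-x/2}C_G(x)$ for $x\ge0$, and $e^{-x/2}P_G(x)$ for $x\le0$. Its logarithm has a positive second derivative on each closed half-line. So $\Delta_G>0$ on $\R$, by Lemma \ref{local}(i).

Let $W$ be any of the r.v.s $Y_t^+$ and $Y_1^++Y_t^-$, with $0\le t\le1$. The integrals $\int e^{a_0|y|}\mu_W(dy)$ are uniformly bounded. For all real $s$, we have $|e^{-a_i|s|}-e^{a_is}|\le e^{a_0s}$ for $i=1,2$, and $e^{-a_3|s|}\le e^{a_0s}$. Hence the density of $\mu_{G+W}$ is
\[
\sum_{i=1}^2\Big(a_i^2-\frac14\Big)b_ie^{a_ix}+O(e^{a_0x}),\qquad b_i=\frac{\eps_i\,m_W(-a_i)}{2a_i},
\]
uniformly in $W$. The $b_i$ are bounded away from $0$ and $\infty$. Let
\[
\psi(x)=e^{-x/2}P_{G+W}(x)=\int_{-\infty}^x2\sinh\frac{x-y}{2}\,\mu_{G+W}(dy).
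\]
Then $\psi^{(j)}(x)=\sum_{i=1}^2a_i^jb_ie^{a_ix}+O(e^{a_0x})$ for $j=0,1,2$. So, as $x\to-\infty$,
\[
(\psi\psi''-\psi'^2)(x)=b_1b_2(a_2-a_1)^2e^{(a_1+a_2)x}+O\big(e^{(a_1+a_0)x}\big).
\]
By Lemma \ref{local}(i), $\Delta_{G+W}>0$ near $-\infty$, uniformly in $W$. The same argument for the duals gives this near $+\infty$.

Proposition \ref{prop} now shows that $\Delta_{G+Y_1^+}>0$ on $\R$. Applying it again, to the duals of $G+Y_1^+$ and $Y_t^-$, we get $\Delta_{G+X}>0$ on $\R$. By Lemma \ref{local}(ii), $G+X$ has the support property. As $\eps\to0$, $\mu_G\to\delta_0$ weakly, and Step 1 applies.

\emph{Step 3.} Let $X\in\LC$ be arbitrary. The functions $e^{y/2}\ell_\pm(y)$ are nonnegative, convex and integrable at infinity, and so they are nonincreasing. For $0<\eps<1$, let $\phi_\eps$ be a smooth probability density supported in $[\eps,2\eps]$, and put
\[
\ell_\pm^\eps(y)=e^{-\eps y}\int\ell_\pm(y+u)\phi_\eps(u)\,du+\Big(\frac{\sigma_0^2}4+\eps\Big)\eps^{-3}e^{-y/\eps},\qquad y\ge0.
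\]
These functions are admissible, with $a=\min(\frac12+\eps,\frac1\eps)$. By Step 2, the corresponding r.v. $X^\eps$ with no Gaussian part has the support property.

The first term of $\ell^\eps_\pm$ is at most $\ell_\pm$ and tends to it pointwise. So its contribution to the measure $M$ of $X^\eps$ tends to $\tau$ in $L^1$. The second term contributes the density $(\sigma_0^2/4+\eps)(1-\eps^2/4)^{-1}\eps^{-1}e^{-|y|/\eps}$, which tends weakly to $\frac12\sigma_0^2\delta_0$. By \eqref{LK2}, $\mu_{X^\eps}\to\mu_X$ weakly, and Step 1 completes the proof.
\end{proof}

\begin{cor}\label{three}
Suppose that $X$ has the support property, as is the case for $X\in\LC$. Then, for every $\theta\in\Theta$, the set $\{x\in\I_\theta:U_X(x)\le H_\theta(x)\}$ is an interval, possibly empty.
\end{cor}

\begin{proof}
Suppose that $x_1<x_2<x_3$, where $x_1$ and $x_3$ belong to the set and $x_2$ does not. Then $x_2\in\I_X$, by \eqref{intr}. The function $H_{\theta_X(x_2)}-H_\theta$ is positive at $x_2$ and nonpositive at $x_1$ and $x_3$. It therefore has two zeros in $\I_\theta$, contrary to Lemma \ref{pencil}.
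\end{proof}

The next theorem uses call prices only.

\begin{thm}\label{two}
Let $X\in\LC$, and let $x_1<x_2$ be points of $\I_X$. There is exactly one $\theta\in\Theta$ with $C_\theta(x_i)=C_X(x_i)$ for $i=1,2$. For this $\theta$,
\[
C_X\le C_\theta\ \text{ on }[x_1,x_2],\qquad C_X\ge C_\theta\ \text{ on }\R\setminus[x_1,x_2].
\]
\end{thm}

\begin{proof}
Let $u=U_X(x_1)$ and $\theta(w)=\vartheta(x_1,u,w)$. For $w=U_X'(x_1)$, Theorem \ref{main} gives $C_{\theta(w)}(x_2)\le C_X(x_2)$. As $w\uparrow-u/2$, \eqref{U} and \eqref{Up} give $\PP(Z_{\theta(w)}>x_1)\to0$, and so $C_{\theta(w)}(x_2)\to C_X(x_1)>C_X(x_2)$. Hence $\theta$ exists. It is unique by Lemma \ref{pencil}, and the upper bound follows from Corollary \ref{three}.

Let $\theta'=\theta_X(x_2)$. Then $H_{\theta'}(x_2)=H_\theta(x_2)$, and $H_{\theta'}(x_1)\le H_\theta(x_1)$ by Theorem \ref{main}. Lemma \ref{pencil}, with $x=x_2$ and $y=x_1$, shows that $H_{\theta'}'(x_2)\ge H_\theta'(x_2)$. The same lemma now gives $U_X\ge H_{\theta'}\ge H_\theta$ on $(x_2,\infty)$. The interval $(-\infty,x_1)$ is treated in the same way, using $\theta_X(x_1)$.
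\end{proof}

\begin{rem}
The bounds of Theorems \ref{main} and \ref{two} cannot be improved within $\LC$, because $Z_\theta$ belongs to $\LC$ and has the prescribed prices.
\end{rem}

\subsection{A characterization of log-convexity}

\begin{thm}\label{conv}
Let $\nu$ be a L\'evy measure with $\int_1^\infty e^y\nu(dy)<\infty$. Let $X_{t,\lambda}$ be risk-neutral and infinitely divisible, with no Gaussian part and L\'evy measure $te^{-\lambda|y|}\nu(dy)$. Then $X_{t,\lambda}$ has the support property for all $t>0$ and $\lambda\ge0$ if and only if $\nu$ is log-convex.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem \ref{main}. For necessity, we use only the conclusion of Corollary \ref{three}, which is invariant under duality. So it is enough to consider $(0,\infty)$.

Let $\tau_\lambda$ be the function $\tau$ of $X_{1,\lambda}$. Let $v>0$ and $0<\beta<2$. By \eqref{time} and \eqref{mth}, as $t\to0$,
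\[
t^{-1}\big(U_{X_{t,\lambda}}(x)-H_{(tv,\beta)}(x)\big)\to\tau_\lambda(x)-\frac v\beta e^{-x/\beta}\quad\text{in }L^1(0,\infty),
\]
and hence almost everywhere along a sequence. The limit is continuous. By Corollary \ref{three}, it cannot have the strict signs $-,+,-$ at three increasing points. Replacing $v$ by slightly larger values, we conclude that if $\tau_\lambda(x)\le ce^{-x/\beta}$ at two points, with $c>0$ and $0<\beta<2$, then this holds between them.

Let $0<x_1<x_2$. If $\tau_\lambda(x_1)>0=\tau_\lambda(x_2)$, then letting $\beta\to0$ gives $\tau_\lambda=0$ on $(x_1,x_2)$, contrary to continuity. Since $e^{x/2}\tau_\lambda(x)$ is nonincreasing, $\tau_\lambda$ is either zero or positive throughout $(0,\infty)$. In the latter case $e^{x/2}\tau_\lambda(x)$ is strictly decreasing, so the exponential which interpolates $\tau_\lambda$ at $x_1$ and $x_2$ has $0<\beta<2$. Hence $\tau_\lambda$ is log-convex. In both cases, $e^{sx}\tau_\lambda(x)$ is convex for every real $s$.

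Finally, as $\lambda\to\infty$,
\[
\lambda^2e^{\lambda x}\tau_\lambda(x)=\int_x^\infty2\lambda^2\sinh\frac{u-x}2\,e^{-\lambda(u-x)}\,\ell(du)
\]
tends to $\ell$ in the sense of distributions on $(0,\infty)$. Therefore $\ell$ has a continuous density there, and $e^{sx}\ell(x)$ is convex for every $s$. Optimizing over $s$ gives $\ell(cx+(1-c)y)\le\ell(x)^c\ell(y)^{1-c}$ for $0<c<1$. So $\ell$ is either zero, or positive and log-convex.
\end{proof}

\section{The volatility smile}\label{smile}

\subsection{Shape of the implied volatility}

\begin{thm}\label{shape}
Let $X\in\LC$ have Gaussian variance $\sigma_0^2$ and L\'evy measure $\nu\ne0$.
\begin{itemize}
\item[(i)] If $\nu$ charges both half-lines, there is $x^*\in\R$ such that $\sigma_X$ is strictly decreasing on $(-\infty,x^*]$ and strictly increasing on $[x^*,\infty)$. Also, $\sigma_X(x)\to\infty$ as $|x|\to\infty$.
\item[(ii)] If $\nu$ is carried by $(-\infty,0)$, then $\sigma_X$ decreases from $\infty$ to $\sigma_0$, strictly on $\I_X$.
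\item[(iii)] If $\nu$ is carried by $(0,\infty)$, then $\sigma_X$ increases from $\sigma_0$ to $\infty$, strictly on $\I_X$.
\end{itemize}
\end{thm}

\begin{proof}
Corollary \ref{three}, with $\theta=(s^2/2,0)$, shows that $\{\sigma_X\le s\}$ is an interval for every $s>0$. That is, $\sigma_X$ is quasi-convex.

\emph{Step 1.} We show that $\sigma_X$ is not constant on any nonempty open interval $K\subset\I_X$. Otherwise $U_X=H_\theta$ on $K$ for some $\theta=(v,0)$. By Theorem \ref{main}, $d=U_X-H_\theta\ge0$ on $\R$. Let $g=g_\theta$, so that $\mu_X=g+(D^2-\frac14)d$. Since $d$ vanishes on $K$ and $(D^2-\frac14)M=\ell$ away from the origin, we have $M*\mu_X=M*g+\ell*d$ on $K$. Thus, for almost every $x\in K$,
\begin{equation}\label{strict}
\frac{(M*\mu_X)(x)}{g(x)}=\int\exp\Big(\frac{2xy-y^2}{4v}\Big)M(dy)+\int_{\R\setminus K}\frac{\ell(x-u)}{g(x)}\,d(u)\,du.
\end{equation}
The first term on the right is strictly convex, since $\nu\ne0$. The second is convex on $K$, since $x\mapsto\ell(x-u)/g(x)$ is zero or log-convex on $K$ for each $u\notin K$.

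Let $(X_t)$ be the L\'evy process with $X_1\overset{d}{=}X$. By \eqref{time}, there are $t_j\uparrow1$ such that $(U_{X_{t_j}}-U_X)/(t_j-1)\to M*\mu_X$ almost everywhere. Choose $x_1<x_2<x_3$ in $K$ at which this convergence and \eqref{strict} hold. By strict convexity, there is an affine function $h$ such that $M*\mu_X-hg$ has the signs $+,-,+$ at these points. As $g$ is Gaussian, \eqref{grad} shows that $hg=\nabla_\theta H_\theta\cdot\dot\theta$ for some $\dot\theta$. Let $\theta_j=\theta+(t_j-1)\dot\theta$. For large $j$, the three points lie in $\I_{\theta_j}$, and there
\[
U_{X_{t_j}}-H_{\theta_j}=(t_j-1)\big(M*\mu_X-hg+o(1)\big)
\]
has the signs $-,+,-$. Since $X_{t_j}\in\LC$, this contradicts Corollary \ref{three}.

\emph{Step 2.} Suppose that $\nu$ charges $(0,\infty)$. By log-convexity, its density is bounded below by an exponential function on $[1,\infty)$. So $\E e^{sX}=\infty$ for some $s>1$, see \cite[Theorem 25.17]{Sa99}. If $\sigma_X$ were bounded on $[0,\infty)$, then $C_X(x)$, and hence $\PP(X>x+1)$, would decay faster than every exponential. This is impossible, and so quasi-convexity gives $\sigma_X(x)\to\infty$ as $x\to\infty$. By duality, the same holds as $x\to-\infty$ if $\nu$ charges $(-\infty,0)$.

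In case (i), it follows that $\I_X=\R$. The function $\sigma_X$ is continuous and quasi-convex, tends to infinity at both ends, and is constant on no interval. This proves (i).

\emph{Step 3.} Suppose that $\nu$ is carried by $(-\infty,0)$. Conditioning on the Gaussian part and using Jensen's inequality, we get $\sigma_X\ge\sigma_0$. Formula \eqref{LK} now holds for all $s\ge1$, and dominated convergence gives $\log\E e^{sX}=(\sigma_0^2/2+o(1))s^2$ as $s\to\infty$. Let $\sigma_1>\sigma_0$, and take $s=x/\sigma_1^2$ in the bound $C_X(x)\le e^{-(s-1)x}\E e^{sX}$. Then
\[
\limsup_{x\to\infty}x^{-2}\log C_X(x)\le-\frac1{\sigma_1^2}+\frac{\sigma_0^2}{2\sigma_1^4}<-\frac1{2\sigma_1^2}.
\]
The last number is the corresponding limit for $\mathcal N(-\sigma_1^2/2,\sigma_1^2)$. So $\sigma_X(x)<\sigma_1$ for large $x$. Thus $\sigma_X$ tends to its infimum $\sigma_0$ at $+\infty$, and being quasi-convex, it is nonincreasing. Together with Steps 1 and 2, this proves (ii). Part (iii) follows by duality.
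\end{proof}

Monotonicity of the L\'evy density is not enough for this conclusion.

\begin{exmp}
Let $(X_t)$ be the risk-neutral L\'evy process with $\sigma_0=0$ and $\nu(dy)=\one_{(0,1)}(y)\,dy$. For a non-integer $x>0$, at least $\lceil x\rceil$ jumps are needed to exceed $x$, and $C_{X_t}(x)$ is of exact order $t^{\lceil x\rceil}$ as $t\to0$. The logarithm of the Black--Scholes price is asymptotic to $-x^2/(2\sigma^2)$ as $\sigma\to0$. Hence $2\log(1/t)\,\sigma_{X_t}^2(x)\to x^2/\lceil x\rceil$. At $x=0.5,\,0.9,\,1.1$, the limits are $0.25,\,0.81,\,0.605$. So the smile has an interior local maximum for small $t$.
\end{exmp}

\subsection{Bilateral gamma stock models}
Following \cite{BV26}, let
\[
T_n(t)=\sum_{j=1}^n\big(w_j^{(1)}\Gamma_j^+(t)-w_j^{(2)}\Gamma_j^-(t)\big),
\]
where the weights are positive and the $\Gamma_j^\pm$ are independent gamma processes. Here $\Gamma_j^+(t)$ has rate $\alpha_j$ and shape $p_jt$, and $\Gamma_j^-(t)$ has rate $\beta_j$ and shape $q_jt$. Let $W$ be an independent Brownian motion.

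\begin{cor}\label{bg}
Let $n\ge1$, $\sigma\ge0$ and $c\in\R$, and let $\alpha_j>w_j^{(1)}$ for all $j$, so that the forward price is finite. Suppose that $S_t=S_0\exp(ct+\sigma W_t+T_n(t))$ under the pricing measure. Then, for every $T>0$, Theorems \ref{main}, \ref{two} and \ref{shape}(i) apply to $X=\log(S_T/\E S_T)$. In particular, the smile has exactly one local minimum and no local maximum.
\end{cor}

\begin{proof}
The L\'evy density of $X$ is
\[
\frac T{|y|}\sum_{j=1}^n\Big(p_je^{-\alpha_jy/w_j^{(1)}}\one_{\{y>0\}}+q_je^{-\beta_j|y|/w_j^{(2)}}\one_{\{y<0\}}\Big),
\]
which is positive and log-convex on each half-line.
\end{proof}

\begin{rem}
The case $n=1$ contains the BG and VG models. The same proof applies, whenever the forward price is finite, to the following two-sided models (see \cite{CT04,Sc03}). In each case we give the form of the L\'evy density on a half-line.
\begin{itemize}
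\item[(i)] The Kou and hyperexponential models: positive combinations of exponentials.
\item[(ii)] The CGMY and tempered stable models with index $Y\in[-1,2)$: $c|y|^{-1-Y}e^{-a|y|}$.
\item[(iii)] The normal inverse Gaussian model: $ce^{by}K_1(a|y|)/|y|$.
\item[(iv)] The Meixner model: $ce^{by}/(y\sinh ay)$.
\end{itemize}
For (iii) and (iv), note that the Bessel function $K_1$ and $1/\sinh$ are mixtures of exponentials on $(0,\infty)$.
\end{rem}

\subsection{Stochastic volatility models}
Our theorems involve only the law at one maturity, so they can also be applied to models with continuous paths. Let $W$ and $W^\perp$ be independent Brownian motions, $T>0$ and $-1<\rho<1$. For a volatility process $Y$, let
\begin{equation}\label{sv}
X=-\frac12\int_0^TY_t^2\,dt+\int_0^TY_t\,\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dW_t^\perp\big).
\end{equation}
The decomposition into noncentral chi-square factors used below is classical for Gaussian quadratic forms. For the Heston model, a decomposition of this kind was obtained by del Ba\~no Rollin, Ferreiro-Castilla and Utzet \cite{BFU10}.

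\begin{cor}\label{heston}
Let $X$ be given by \eqref{sv}, with $-1<\rho<1$. Then $X\in\LC$, and Theorems \ref{main}, \ref{two} and \ref{shape}(i) apply to it, in each of the following cases.
\begin{itemize}
\item[(i)] (Gaussian volatility.) $Y_t=f(t)+\int_0^tk(t,s)\,dW_s$, where $f\in L^2[0,T]$, and $k$ is a nonzero element of $L^2(\{0<s<t<T\})$.
\item[(ii)] (Heston model.) $Y=\sqrt V$, where $dV_t=(a-\kappa V_t)\,dt+\zeta\sqrt{V_t}\,dW_t$, with $a,\zeta>0$ and $\kappa,V_0\ge0$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Divide $[0,T]$ into finitely many intervals on each of which $\int\operatorname{Var}(Y_t)\,dt<1$. Novikov's condition holds on each of them, so $\E e^X=1$ (see \cite[Corollary 3.5.14]{KS91}). The r.v. $X$ lies in the sum of the Wiener chaoses of order at most two. Diagonalizing its second order kernel gives
\[
X=\E X+\sum_j\big(\lambda_j(N_j^2-1)+b_jN_j\big),
\]
with independent standard normal r.v.s $N_j$. If $\lambda_j\ne0$, the $j$th summand is an affine image of a noncentral chi-square r.v. So $X$ is infinitely divisible, with Gaussian variance $\sum_{\lambda_j=0}b_j^2$ and L\'evy density $\nu_1+\nu_2$, where
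\[
\nu_1(y)=\sum_{j:\,\lambda_jy>0}\frac{e^{-y/(2\lambda_j)}}{2|y|},\qquad\nu_2(y)=\sum_{j:\,\lambda_jy>0}\frac{b_j^2}{16|\lambda_j|^3}\,e^{-y/(2\lambda_j)}.
\]
Each of these is zero or log-convex on each half-line. With respect to $(W,W^\perp)$, the second order kernel has a zero diagonal block for $W^\perp$ and a nonzero off-diagonal block. It is therefore indefinite. So the $\lambda_j$ take both signs, and $\nu_1$ is positive on both half-lines.

(ii) By the affine structure of the model \cite{He93,DFS03}, $\E e^{iuX}=\exp(a\Psi_1(u)+V_0\Psi_2(u))$, where $\Psi_1$ and $\Psi_2$ are continuous, vanish at $0$, and do not depend on $(a,V_0)$. First let $a=\zeta^2/4$. By It\^o's formula, $X$ has the same law as the r.v. \eqref{sv} built from the Ornstein--Uhlenbeck process
\[
dY_t=-\frac\kappa2Y_t\,dt+\frac\zeta2\,dW_t,\qquad Y_0=\sqrt{V_0},
\]
the sign of $Y$ being absorbed into the Brownian motions. This is a case of (i) in which the $\lambda_j$ do not depend on $V_0$, and the $b_j$ are proportional to $\sqrt{V_0}$.

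Let $\nu_1,\nu_2$ correspond to $V_0=1$. Comparing $V_0=0$ with $V_0=1$, we see that $\frac{\zeta^2}4\Psi_1$ and $\Psi_2$ have the form \eqref{LK}, with $s=iu$ and with L\'evy densities $\nu_1$ and $\nu_2$, respectively. The right side of \eqref{LK} is linear in $(\sigma_0^2,\nu)$. Hence, for general $(a,V_0)$, the r.v. $X$ is risk-neutral and infinitely divisible with L\'evy density $4a\zeta^{-2}\nu_1+V_0\nu_2$. This density is positive and log-convex on each half-line.
\end{proof}

\begin{rem}
No Feller condition is needed in (ii). For $\rho=0$, the U-shape is the result of Renault and Touzi \cite{RT96}, and $x^*=0$. For the models of Corollary \ref{heston}, a correlation in $(-1,1)$ may move the minimum of the smile, but it cannot create another local extremum.
\end{rem}

\end{document}
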